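# The Limits of Adaptation in Bayesian Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare estimators of the classes in the stochastic block model with an oracle that knows the parameters, when the number of classes is fixed and known and the class probabilities are bounded below. If edge probabilities of smaller order than $n^{-2}$ are allowed, where $n$ is the number of nodes, then no estimator is strongly consistent along every parameter sequence for which the oracle is. This lower bound is sharp. If the edge probabilities stay at least a multiple of $n^{-2}$ away from 0 and 1, then the posterior mode studied by van der Pas and van der Vaart is strongly consistent whenever the oracle is. If this distance is of larger order than $n^{-2}$, it attains the oracle's probability of exact recovery up to $o(1)$. For unrestricted edge probabilities it is strongly consistent if the oracle errs with probability $o(1/\log n)$, and an example shows that $\mathcal O(1/\log n)$ does not suffice.

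## 1 Introduction

In the stochastic block model (SBM) of Holland et al. (1983), every node of a network carries a hidden label, and two nodes are joined with a probability determined by their labels. A community detection method is *strongly consistent* if it finds the partition into classes without a single error, with probability tending to one. In practice it must do so without knowing the parameters.

Van der Pas and van der Vaart (2016) analysed the posterior mode under Dirichlet and beta priors, which maximizes their *Bayesian modularity*. They proved strong consistency for a fixed identifiable matrix of edge probabilities with entries in $(0,1)$, and for vanishing multiples of a fixed positive identifiable matrix if the expected degree is of larger order than $\log^2n$. They traced the second logarithm to the fact that $x\log x$ is not Lipschitz at zero, and noted that the same difficulty affects the likelihood modularity of Bickel and Chen (2009).

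Sharp conditions are available for special shapes of the matrix. For two symmetric classes they are due to Abbe et al. (2016) and, for arbitrary sequences of the two edge probabilities, to Mossel et al. (2016). Zhuo and Gao (2018) proved posterior consistency under the optimal condition for matrices with one within-class and one between-class value. For $(\log n)/n$ times a fixed positive matrix, Abbe and Sandon (2015a) showed that exact recovery is possible if and only if a Chernoff–Hellinger divergence is at least 1. Closest to our subject, Abbe and Sandon (2015b) showed that in this regime knowledge of the parameters is not needed. Cerqueira and Leonardi (2023) treated the likelihood modularity when the divergence exceeds 1, and a variant of the Bayesian modularity when it is at least $1+K^2$, for $K$ classes. Liu et al. (2026) reach the first-order threshold by variational EM. These results suggest that unknown parameters never stand in the way of exact recovery. An obstruction was noted by Perry and Wein (2015), but it concerns methods that must also withstand adversarial changes to the graph.

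We show that unknown parameters can make exact recovery impossible in the SBM itself, and that the Bayesian modularity works up to the point where this happens. Fix the number of classes, and bound the class probabilities below. Let the edge probabilities be arbitrary numbers in $[\gamma_n/n^2,\,1-\gamma_n/n^2]$, possibly of different orders. We compare with an oracle that knows all parameters, and obtain the following classification.

| | Strongly consistent whenever the oracle is | Error probability uniformly within $o(1)$ of the oracle's |
|---|---|---|
| $\gamma_n\to\infty$ | the posterior mode | the posterior mode |
| $\gamma_n\to\gamma\in(0,\infty)$ | the posterior mode | no estimator |
| $\gamma_n\to0$ | no estimator | no estimator |

We also determine how small the oracle's error probability must be to guarantee consistency of the posterior mode in the last row. The example involved shows that the singularity of $x\log x$ at zero can make both modularities fail.

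Section 2 introduces the model and the oracle. Section 3 contains the lower bounds and the matching consistency results, Section 4 the example, and Section 5 a discussion. The proofs are collected in the Appendix.

## 2 The Stochastic Block Model

Fix $K\ge2$ and $\kappa\in(0,1/K]$. Let $\Theta$ be the set of pairs $\theta=(\pi,P)$, where $\pi$ is a probability vector on $\{1,\dots,K\}$ with $\min_a\pi_a\ge\kappa$, and $P$ is a symmetric $K\times K$ matrix with entries in $[0,1]$. The labels $Z_1,\dots,Z_n$ are drawn independently from $\pi$. Given the labels, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with means $P_{Z_iZ_j}$.

For a labelling $e$, let $n_a(e)$ be the size of class $a$. The *block* $ab$ consists of the unordered pairs of nodes with labels $a$ and $b$. It has $n_{ab}(e)$ pairs, of which $O_{ab}(e)$ are edges. The joint density of labels and graph is
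$$
p_\theta(e,A)=\prod_a\pi_a^{n_a(e)}\prod_{a\le b}P_{ab}^{O_{ab}(e)}(1-P_{ab})^{n_{ab}(e)-O_{ab}(e)},
$$
with $0^0=1$. The marginal density of $A$ is $p_\theta(A)$.

Write $e\sim z$ if two labellings define the same partition. The risk of a possibly randomized estimator $T$ and the *oracle risk* are
$$
R_n(T,\theta)=\mathbb P_\theta\bigl(T(A)\not\sim Z\bigr),\qquad R_n^*(\theta)=\min_TR_n(T,\theta).
$$
The minimum is attained by the oracle $T^*$, which returns a partition of largest conditional probability given $A$ under $\theta$. We call $R_n(T,\theta)-R_n^*(\theta)$ the *regret* of $T$. Strong consistency along a sequence $\theta_n$ means that the risk tends to zero. Finally, for $\gamma\ge0$ set
$$
\Theta_n(\gamma)=\bigl\{\theta\in\Theta:\ \gamma/n^2\le P_{ab}\le1-\gamma/n^2\text{ for all }a,b\bigr\}.
$$

## 3 Bayesian Community Detection and Its Limits

We recall the estimator in Section 3.1, state lower bounds for all estimators in Section 3.2, and show in Section 3.3 that the Bayesian modularity matches them.

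### 3.1 The Bayesian modularity

As in Nowicki and Snijders (2001) and van der Pas and van der Vaart (2016), give $\pi$ a Dirichlet$(\alpha,\dots,\alpha)$ prior and the $P_{ab}$, $a\le b$, independent Beta$(\beta_1,\beta_2)$ priors, for arbitrary fixed $\alpha,\beta_1,\beta_2>0$. Integrating $p_\theta(e,A)$ against the prior gives
$$
p_B(e,A)=\frac{\Gamma(K\alpha)}{\Gamma(n+K\alpha)}\prod_a\frac{\Gamma(n_a(e)+\alpha)}{\Gamma(\alpha)}\prod_{a\le b}\frac{B\bigl(O_{ab}(e)+\beta_1,\,n_{ab}(e)-O_{ab}(e)+\beta_2\bigr)}{B(\beta_1,\beta_2)}.
$$
Up to an additive constant, $n^{-2}\log p_B(e,A)$ is the Bayesian modularity. The posterior mode $\widehat e$ maximizes it over all $K^n$ labellings, with ties broken by any fixed rule. It uses neither $\kappa$ nor $\gamma$.

### 3.2 Lower bounds

**Theorem 3.1 (no adaptation).** *Let $0\le\gamma_n\to\gamma<\infty$, and let $T_n$ be any sequence of estimators.*

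*(i) If $\gamma=0$, there are $\theta_n\in\Theta_n(\gamma_n)$ such that $R_n^*(\theta_n)\to0$, but $R_n(T_n,\theta_n)\not\to0$.*

*(ii) For every finite $\gamma$,*
$$
\liminf_{n\to\infty}\ \sup_{\theta\in\Theta_n(\gamma_n)}\bigl[R_n(T_n,\theta)-R_n^*(\theta)\bigr]\ge\tfrac1{10}\exp(-\gamma/K).
$$

*(iii) If $\gamma=0$, the left side is also at least $1-C(\log K)^2/K$, for a universal constant $C$.*

Parts (i) and (ii) remain true if the estimator is told $\pi$ and all entries of $P$ but one. By (iii), for large $K$ every estimator has a parameter value at which it almost always fails while the oracle almost always succeeds.

The cause is a bounded number of nodes with a single neighbour in a given class. Such a node may be an unusually poorly connected member of that class, or a member of another class with one stray edge. The right choice depends on the rate of stray edges, and asymptotically the only information about this rate is the number of such nodes. The construction needs a degree $\log n+\log\log n+\mathcal O(1)$ and a nearly empty block, so it does not conflict with Abbe and Sandon (2015b).

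### 3.3 Consistency results and assumptions

**Theorem 3.2 (adaptation).**

*(i) If $\gamma_n\to\infty$, then $\sup_{\theta\in\Theta_n(\gamma_n)}\bigl[R_n(\widehat e,\theta)-R_n^*(\theta)\bigr]\to0$.*

*(ii) If $\theta_n\in\Theta_n(\gamma)$ for a fixed $\gamma>0$, then $R_n(\widehat e,\theta_n)\to0$ if and only if $R_n^*(\theta_n)\to0$.*

*(iii) If $\theta_n\in\Theta$ and $R_n^*(\theta_n)=o(1/\log n)$, then $R_n(\widehat e,\theta_n)\to0$.*

The theorem covers sparse graphs, dense graphs with small contrasts, and mixtures of the two. Part (i) includes the critical window, where the oracle risk tends to neither 0 nor 1. By Theorem 3.1, the conditions on $\gamma_n$ and $\gamma$ in (i) and (ii) cannot be relaxed for any estimator. Section 4 shows that the rate in (iii) cannot be relaxed for $\widehat e$.

Results for known parameters now transfer to the posterior mode. For instance, define
$$
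H^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2,\qquad D_{ab}=n\max_cH^2(P_{ac},P_{bc}),
$$
and $D_{\min}=\min_{a\ne b}D_{ab}$.

**Corollary 3.3.**

*(i) There is $C=C(K,\kappa)$ such that $\widehat e$ is strongly consistent along every sequence in $\Theta$ with $D_{\min}\ge C\log n$.*

*(ii) Let $P=S(\log n)/n$, with $\pi$ and $S$ fixed and positive. Then $\widehat e$ is strongly consistent if and only if*
$$
\min_{a\ne b}\ \max_{0\le t\le1}\ \sum_c\pi_c\bigl(tS_{ac}+(1-t)S_{bc}-S_{ac}^tS_{bc}^{1-t}\bigr)\ge1.
$$

If $P=\rho_nS$ for a fixed $S\ge0$ with distinct rows, then $D_{\min}$ is at least a multiple of $n\rho_n$. Thus (i) contains the theorem of van der Pas and van der Vaart (2016), and removes both the second logarithm and the positivity assumptions.

## 4 Example

Consider two equally likely classes, the second of which has no edges at all. For fixed $\mu>0$ take
$$
P=\begin{pmatrix}p&0\\0&0\end{pmatrix},\qquad \frac{np}2=\log n+\log\log n-\log(2\mu).\tag{1}
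$$
With probability tending to one the first class is connected, so the classes can be read off from the graph.

Let $\widehat e_{ML}$ maximize the likelihood modularity, that is, the conditional likelihood of $A$ given the labels, maximized over $P$. Write $(\beta)_x=\Gamma(\beta+x)/\Gamma(\beta)$, and $\mathrm e$ for Euler's number.

**Theorem 4.1.** *In the model (1), $R_n^*(\theta_n)\le(\mu+o(1))/\log n$. However, for $X$ Poisson with mean $\mu$,*
$$
\liminf_nR_n(\widehat e,\theta_n)\ge\Pr\bigl((\beta_1)_X>\mu^X\bigr)>0,\qquad\liminf_nR_n(\widehat e_{ML},\theta_n)\ge\Pr(X>\mathrm e\mu)>0.
$$

With probability bounded away from zero, both modularities prefer to place the nodes of degree one with the isolated nodes. For $\mu<\beta_1$ the first bound is $1-\exp(-\mu)$. For the common choice $\beta_1=1/2$ it can therefore exceed $0.39$. Since $\mu$ may be arbitrarily small, $o(1/\log n)$ in Theorem 3.2(iii) cannot be replaced by $\epsilon/\log n$, for any $\epsilon>0$ and any fixed hyperparameters.

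## 5 Discussion

The posterior mode matches the oracle as soon as the expected numbers of edges and non-edges in every block tend to infinity. If these numbers may stay bounded, no method does. The constants in Theorem 3.1 are not claimed to be optimal, and the exact minimax regret remains open. Our results concern the global maximizer and say nothing about computing it. They also require a fixed number of classes of linear size. For smaller classes the prior may penalize a class by more than the data support it, and further obstructions may appear.

## Appendix A: Proofs

We prove the lower bounds, the example and the consistency results in turn. In each part the proof of the theorem is followed by its supporting lemmas.

### A.1 Lower bounds

Let $\pi$ be uniform and $G=\lfloor K/2\rfloor$. For $g\le G$, classes $2g-1$ and $2g$ are the *plus* and *minus* classes of *group* $g$. If $K$ is odd, class $K$ is a group by itself, with $P_{KK}=\gamma_n/n^2$. Nodes in different groups are joined with probability $1/2$. Given $\mu>0$ and $h=(h_1,\dots,h_G)$ with $h_g\ge\gamma/K^2$, the probabilities within group $g$ are
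$$
P_{++}=\frac Kn\bigl(\log n+\log\log n-\log(K\mu)\bigr),\qquad P_{+-}=\frac{\max(\gamma_n,K^2h_g)}{n^2},\qquad P_{--}=\frac{\gamma_n}{n^2}.
$$
This parameter, $\theta_n(\mu,h)$, lies in $\Theta_n(\gamma_n)$ for large $n$.

Its limit is the following *marking problem*. Independently for each $g$, there are $X_g\sim\text{Poisson}(\mu+h_g)$ numbered items, each marked independently with probability $h_g/(\mu+h_g)$. The probability that $X=x$ and that the marked sets are $I_1,\dots,I_G$ is
$$
\prod_g\exp(-\mu-h_g)\,\frac{\mu^{x_g-|I_g|}h_g^{|I_g|}}{x_g!}.\tag{2}
$$
A rule $\phi$ observes $X$ and guesses all marked sets. It may randomize or abstain. Let $s(\phi,h)$ be its success probability. For known $h$ it is optimal to mark nothing in group $g$ if $h_g\le\mu$, and everything otherwise. This succeeds with probability
$$
s^*(h)=\exp\Bigl(-\sum_g\min(\mu,h_g)\Bigr).
$$

**Proof of Theorem 3.1.** By Lemma A.1, for each $\mu$ there are rules $\phi_n$, not depending on $h$, such that for every $h$
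$$
1-R_n\bigl(T_n,\theta_n(\mu,h)\bigr)=s(\phi_n,h)+o(1),\qquad1-R_n^*\bigl(\theta_n(\mu,h)\bigr)\to s^*(h).\tag{3}
$$

(i). For every integer $k\ge1$ the oracle is strongly consistent along $\theta_n(1/k,0)$. If $T_n$ is not, for some $k$, we are done. Otherwise, for $\mu=1/k$ and every fixed $x$, the rule $\phi_n$ guesses "no marks" at $x$ with probability tending to one. For $h=(k,0,\dots,0)$ the success probability of $T_n$ then tends to $\exp(-k)$, while that of the oracle tends to $\exp(-1/k)$. Letting $k=k_n\to\infty$ slowly enough gives a sequence along which the oracle risk tends to 0 and the risk of $T_n$ tends to 1.

(ii). Put $h_0=\gamma/K^2$ and $\mu=h_0+2/5$. Compare $h=(h_0,\dots,h_0)$ with $h'=(\mu+1,h_0,\dots,h_0)$. The regret in the marking problem is a sum of nonnegative terms over the outcomes $x$, and we keep those with $x_1=1$.

Let $\mu w_x$ be the probability under $h$ of outcome $x$ with no marks. Then $w:=\sum_xw_x=\exp(-\mu-Gh_0)$. By (2), any other marking has probability at most $h_0w_x$ under $h$. Under $h'$, having no marks has probability $\mu w_x\exp(-7/5)$, while having only the item of group 1 marked has probability $(\mu+1)w_x\exp(-7/5)$.

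Let $u$ be the $w_x$-weighted average probability that $\phi_n$ guesses "no marks". The regrets at $h$ and $h'$ are at least $\frac25(1-u)w$ and $\exp(-7/5)uw$. For every $u$ the larger of these exceeds $0.152\,w$. Finally, $0.152\,w=0.152\exp\bigl(-2/5-(G+1)h_0\bigr)\ge\exp(-\gamma/K)/10$.

(iii). We may assume $K$ so large that $\mu=\mathrm e^2(\log G)/G\le1/2$. Draw the $h_g$ independently, equal to 1 with probability $\mu$ and to 0 otherwise. The average of $s^*(h)$ is at least $1-G\mu^2$.

Under this mixture the groups are independent. A given group has exactly one item, which is marked, with probability $\mu\exp(-\mu-1)$. It has exactly one item, which is unmarked, with probability at least $(1-\mu)\mu\exp(-\mu)$. Both numbers are at least $\mu\mathrm e^{-2}$, which therefore bounds the Bayes error for a single group from below. By independence, every rule has average success probability at most $(1-\mu\mathrm e^{-2})^G\le1/G$. Hence the regret is at least $1-G\mu^2-1/G$ for one of the finitely many $h$. ∎

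**Lemma A.1.** *For every sequence $T_n$ and every $\mu>0$, there are rules $\phi_n$ such that (3) holds for every $h$.*

*Proof.* Condition on the groups. With probability tending to one, each group $g\le G$ has size $N=2n/K+\mathcal O(n^{2/3})$. Consider the graph within one such group. Writing $p=P_{++}$ and $q=P_{+-}$, we have
$$
\tfrac14N^2p\exp(-Np/2)\to\mu,\qquad\tfrac14N^2q\to h_g.
$$
Let $\mathcal A_x$ be the set of graphs on the group with the following properties: one component has size within $N^{2/3}$ of $N/2$, this component has exactly $x$ nodes of degree one (the *leaves*), and there are at most $\log N$ edges outside it. For such a graph and a set $I$ of leaves, let $z_I$ label the component, except for $I$, as plus and all other nodes as minus.

We use a classical fact (Erdős and Rényi, 1961; see also Bollobás, 2001, Chapters 3 and 7). If $Mp=\log M+\log\log M-\log\mu+o(1)$, then the Erdős–Rényi graph on $M$ nodes with edge probability $p$ is connected with probability tending to one, and its number of nodes of degree one is asymptotically Poisson$(\mu)$.

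If $q$ is replaced by 0, the event $\{A\in\mathcal A_x,\ Z=z_\emptyset\}$ therefore has probability tending to $\exp(-\mu)\mu^x/x!$. Let $\nu_x$ be the conditional law of $A$ given this event. It does not depend on $q$. Uniformly over $A\in\mathcal A_x$ and sets $I$ of $j$ leaves,
$$
\frac{\Pr_q(z_I,A)}{\Pr_0(z_\emptyset,A)}=(1+o(1))\Bigl(\frac qp\Bigr)^j(1-p)^{-jN/2}(1-q)^{N^2/4}\to\Bigl(\frac{h_g}\mu\Bigr)^j\exp(-h_g).
$$
Consequently,
$$
\Pr\nolimits_q(z_I,A)=\nu_x(A)\Bigl[\exp(-\mu-h_g)\frac{\mu^{x-j}h_g^j}{x!}+o(1)\Bigr].
$$
The main terms sum to one over $x$, $A$ and $I$. Truncating at a large $x$ shows that, up to $o(1)$ in total variation, the group can be generated as follows. Draw $X_g$ and $I_g$ as in the marking problem, draw the graph from $\nu_{X_g}$, number its leaves in increasing order, and use the labelling $z_{I_g}$.

The groups and the remaining edges have a law that does not depend on $h$. Given $X$, the rule $\phi_n$ can thus simulate the whole graph and apply $T_n$. It returns the marked sets that correspond to the resulting partition, and abstains if there are none. This proves the first assertion of (3). Applied to the oracle, it also gives $\limsup(1-R_n^*)\le s^*(h)$.

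For the converse, the groups can be recovered from $A$ with probability tending to one. Indeed, by Hoeffding's inequality, uniformly in $i\ne j$, the number of common neighbours of $i$ and $j$ equals half the degree of $i$ up to $o(n)$ if they are in the same group. Otherwise it is smaller by at least $n/(4K)-o(n)$. The oracle can therefore find the large components and their leaves, and apply the optimal marking rule. ∎

### A.2 The example

Let $\widehat p(e,A)$ be the maximum of $p_\theta(e,A)$ over all $\pi$ and $P$. It is attained at $\pi_a=n_a(e)/n$ and $P_{ab}=\widehat Q_{ab}(e):=O_{ab}(e)/n_{ab}(e)$, with $0/0=0$. Put $\omega(e)=p_B(e,A)/\widehat p(e,A)$.

**Proof of Theorem 4.1.** Separating the isolated nodes from the others fails only if the first class has an isolated node. The expected number of these is $\frac n2(1-p/2)^{n-1}=(\mu+o(1))/\log n$.

As in Lemma A.1, the number of nodes of degree one is asymptotically Poisson$(\mu)$. Work on the event that it equals a fixed $x\ge1$, and let $z$ be obtained from $Z$ by moving these nodes to class 2. We compute $p_B(z,A)/p_B(Z,A)$ factor by factor, up to $1+o_P(1)$.

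The Dirichlet factor and block 22 contribute 1. Block 12 has about $n^2/4$ pairs, and its edge count goes from 0 to $x$. It contributes $(\beta_1)_x(4/n^2)^x$.

For block 11, let $a,b$ be the arguments of the beta function under $z$. Under $Z$ they are $a+x$ and $b+M$, with $M=xn/2+\mathcal O_P(\sqrt n)$. Since $a/(a+b)=p(1+\mathcal O_P(n^{-1/2}))$ and $a+b$ is of order $n^2$,
$$
\frac{B(a+x,b+M)}{B(a,b)}=\frac{(a)_x}{(a+b+M)_x}\prod_{l=0}^{M-1}\Bigl(1-\frac a{a+b+l}\Bigr)=(1+o_P(1))\bigl(p\exp(-np/2)\bigr)^x.
$$
Here $p\exp(-np/2)=(1+o(1))4\mu/n^2$. Altogether, $p_B(z,A)/p_B(Z,A)\to(\beta_1)_x/\mu^x$. If this limit exceeds one, as it does for all large $x$, then the true partition is not a maximizer.

By Lemma A.2, $\omega(z)/\omega(Z)\to g_{\beta_1}(x)/g_{\beta_1}(0)=(\beta_1)_x(\mathrm e/x)^x$. Hence $\widehat p(z,A)/\widehat p(Z,A)\to(x/(\mathrm e\mu))^x$. The class proportions contribute a factor tending to 1 to this ratio, which gives the assertion on $\widehat e_{ML}$. ∎

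**Lemma A.2.** *Let $g_\beta(x)=\Gamma(x+\beta)(\mathrm e/x)^x$, with $g_\beta(0)=\Gamma(\beta)$. Up to a factor depending only on $K$ and the prior,*
$$
\omega=\frac{\prod_ag_\alpha(n_a)}{g_{K\alpha}(n)}\prod_{a\le b}\frac{g_{\beta_1}(O_{ab})\,g_{\beta_2}(n_{ab}-O_{ab})}{g_{\beta_1+\beta_2}(n_{ab})}.
$$
*For integers $x,y\ge0$ we have $|\log g_\beta(x)-\log g_\beta(y)|\le C_\beta|\log(1+x)-\log(1+y)|$. Moreover, $n^{-C}\le\omega(e)\le1$.*

*Proof.* The formula follows by substitution. The ratio $g_\beta(x+1)/g_\beta(x)=\frac{x+\beta}{x+1}\,\mathrm e\,(1+1/x)^{-x}$ has logarithm $\mathcal O(1/(x+1))$. Summing gives the second assertion, and with it the lower bound on $\omega$. The upper bound holds because an average is at most the maximum. ∎

### A.3 Strong consistency and regret

The function $H$ is a metric. Its square is convex in each argument and is bounded by the Bernoulli Kullback–Leibler divergence $\mathrm{kl}$. By Theorem 1 of Hoeffding (1963), the average $\bar Y$ of $N$ independent Bernoulli variables satisfies
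$$
\Pr\bigl(NH^2(\bar Y,\mathbb E\bar Y)\ge t\bigr)\le2\exp(-t).\tag{4}
$$
We also use $|p-q|\le2\sqrt q\,H(p,q)+H^2(p,q)$ and $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. A labelling is *balanced* if every class has at least $\kappa n/2$ nodes.

It suffices to show that every sequence $\theta=\theta_n$ as in Theorem 3.2 has a subsequence along which the conclusion holds. The regret vanishes if $R_n^*\to1$, so we assume $\limsup R_n^*<1$. By Lemma A.3, eventually $D_{\min}>(\log n)/10$. We pass to a subsequence along which $P$ converges and the following classifications do not depend on $n$. Constants $C$ may depend on the subsequence unless stated otherwise.

- Classes $a,b$ are in the same *family* if $D_{ab}=\mathcal O(\log n)$. Otherwise $D_{ab}/\log n\to\infty$. This is an equivalence relation, because $\sqrt{D_{ab}}$ satisfies the triangle inequality.
- Two blocks are *related* if they belong to the same pair of families. Their edge probabilities $P,P'$ then satisfy $H^2(P,P')\le C(\log n)/n$.
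- A *link* is an edge in a block with $\lim P_{ab}\le1/2$, or a non-edge in any other block.
- A block is *thin* if its link probability is $\mathcal O(\log^4n/n)$, and *thick* if this probability is of larger order. Related blocks have the same notion of link, and are both thin or both thick.
- A block is *rare* if its link probability is at most $n^{-1-\delta}$.

Here $\delta=\delta(K,\kappa)>0$ and an integer $L$ are chosen in Lemma A.7. Links are called thin or rare according to their block. Let $E(e)=\{i:e_i\ne Z_i\}$ and $m=|E(e)|$. We call $e$ *close* if:

(a) $e_i$ and $Z_i$ are in the same family, for all $i$;

(b) $m\le n^{1-3\delta}$;

(c) every component of the graph of thin links on $E(e)$ has fewer than $L$ nodes;

(d) under both $Z$ and $e$, every node has fewer than $L$ rare links.

Labellings satisfying (a) have the same links as $Z$. When comparing only such labellings, we may interchange edges and non-edges on some pairs of families. In the next definitions and in Lemmas A.8 and A.9, $A_{ij}$ therefore indicates a link, $O_{ab}$ counts links, and $P_{ab}\le2/3$ is the link probability.

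Set
$$
V=\frac{p_\theta(Z,A)}{p_\theta(A)},\qquad F=\sum_z\frac{p_\theta(z,A)}{p_\theta(Z,A)},
$$
where the sum is over all $z$ satisfying (a) with $1\le|E(z)|<L$. Such a $z$ is a *move* if $E(z)$ is connected by thin links and meets at most $L^2$ links that are rare under $z$.

Put $\ell_{ab}(1)=P_{ab}$ and $\ell_{ab}(0)=1-P_{ab}$. Define $\ell^t_{ab}$ in the same way, except that $\ell_{ab}^t(1)=P_{ab}+t/n^2$ for rare blocks. Let
$$
\Lambda_t(z)=\prod_{i\in E(z)}\frac{\pi_{z_i}}{\pi_{Z_i}}\prod_{\{i,j\}\cap E(z)\ne\emptyset}\frac{\ell^t_{z_iz_j}(A_{ij})}{\ell_{Z_iZ_j}(A_{ij})},\qquad\sum_{\text{moves }z}\Lambda_t(z)=\sum_{j=0}^{L^2}F_jt^j.
$$
The second identity defines the coefficients $F_j$. The term $t/n^2$ accounts for the increase in the fitted probability of a rare block that about $t$ misclassified nodes can cause. As $\Lambda_0(z)=p_\theta(z,A)/p_\theta(Z,A)$, we have
$$
F_0\le F,\qquad\text{and}\qquad F_1\le L^2F/\gamma\quad\text{if }\theta\in\Theta_n(\gamma),\ \gamma>0.\tag{5}
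$$

**Proof of Theorem 3.2.** By Lemmas A.7 and A.8, on $\{V\ge1/n\}$ and outside an event of probability $o(1)$, the mode $\widehat e$ has a close relabelling $e$, and either $m=0$ or
$$
\exp(-\mathcal O_P(1))\le F/m+F_1+o_P(1).\tag{6}
$$

(ii) and (iii). In (ii), necessity is trivial. If $R_n^*\to0$, then Lemma A.9 gives $\mathbb P(V\ge1/n)\to1$ and $F=o_P(1)$. Moreover $F_1=o_P(1)$, by (5) in case (ii) and by Lemma A.9 in case (iii). Thus the right side of (6) tends to zero in probability, so $m=0$ with probability tending to one.

(i). Fix $\epsilon\in(0,1)$. On $\{V\ge\epsilon\}$ we have $F\le1/\epsilon$ and $F_1\le L^2/(\epsilon\gamma_n)\to0$. By (6), $m$ is bounded in probability on this event. The last assertion of Lemma A.8 then gives $p_\theta(e,A)\ge(1-o_P(1))p_\theta(Z,A)$.

Call $z$ *good* for $A$ if it is balanced and some relabelling $e$ of $\widehat e$ differs from it in fewer than $\kappa n/4$ nodes and satisfies $p_\theta(e,A)\ge(1-\epsilon)p_\theta(z,A)$. We have shown that $\mathbb P(V\ge\epsilon,\ Z\text{ is not good})\to0$. The probability that some $z$ with $p_\theta(z\mid A)\ge\epsilon$ is not good is at most $1/\epsilon$ times this, and so also tends to zero.

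Suppose that all such $z$ are good. At most $K!$ labellings represent $T^*(A)$. Two good ones among them differ in at least $\kappa n$ nodes, and hence give different relabellings of $\widehat e$. Therefore
$$
\mathbb P(Z\sim\widehat e\mid A)\ge(1-\epsilon)\bigl[\mathbb P(Z\sim T^*(A)\mid A)-K!\,\epsilon\bigr].
$$
Take expectations, let $n\to\infty$, and then let $\epsilon\downarrow0$. ∎

**Lemma A.3.** *If $D_{ab}\le(\log n)/10$ for some $a\ne b$, then $R_n^*\to1$.*

*Proof.* Let $U$ consist of those of the first $\lceil n^{1/3}\rceil$ nodes that have label $a$ or $b$. Reveal $U$ and all labels outside $U$. With probability tending to one, $|U|\ge\kappa n^{1/3}$ and both labels occur outside $U$. Recovering the partition then requires recovering every label in $U$.

Replace all edge probabilities within $U$ by $P_{ab}$. This changes the law by at most $(|U|^2D_{ab}/n)^{1/2}\to0$ in total variation, and leaves $|U|$ independent testing problems. In each, the two laws of the edges to $U^c$ have Hellinger affinity at least $(1-D_{ab}/(2n))^n\ge n^{-1/10}$. By Le Cam's inequality the Bayes error is at least $\kappa n^{-1/5}/2$. All tests are correct with probability at most $(1-\kappa n^{-1/5}/2)^{\kappa n^{1/3}}\to0$. ∎

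Let $\Pr_{z,Q}$ be the law of the graph given labels $z$ and edge probabilities $Q$. The next lemma says that the graph is typical for the fitted model. It adapts the prior mass and testing argument of Ghosal et al. (2000) to the mode.

**Lemma A.4.** *There is $C_0$, depending only on $K$ and the prior, with the following property. If sets of graphs $\mathcal B(z,Q)$ satisfy $\Pr_{z,Q}(\mathcal B(z,Q))\le\epsilon$ for all $z,Q$, then*
$$
\mathbb P_\theta\bigl(V\ge1/n,\ A\in\mathcal B(e,\widehat Q(e))\text{ for some maximizer }e\text{ of }p_B\bigr)\le n^{C_0}\epsilon.
$$

*Proof.* On $\{V\ge1/n\}$, Lemma A.2 shows that every maximizer satisfies
$$
\widehat p(e,A)\ge p_B(e,A)\ge p_B(Z,A)\ge n^{-C}p_\theta(Z,A)\ge n^{-C-1}p_\theta(A).
$$
The fitted parameters range over a deterministic set of at most $n^C$ values $\theta'=(\pi',Q)$. The probability is therefore at most $n^{C+1}\sum_{\theta'}\sum_z\sum_{A\in\mathcal B(z,Q)}p_{\theta'}(z,A)\le n^{2C+1}\epsilon$. ∎

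For node sets $U,U'$ that are equal or disjoint, let $N_{UU'}$ be the number of pairs between them and $\bar A_{UU'}$ the edge density on these pairs. Say that $(z,Q)$ *fits on* a node set $W$ if
$$
N_{UU'}H^2(\bar A_{UU'},Q_{ab})\le3n
$$
for all $a,b$ and all such $U\subset W\cap z^{-1}(a)$ and $U'\subset W\cap z^{-1}(b)$. This property passes to subsets of $W$. By (4), under $\Pr_{z,Q}$ it fails on the full node set with probability at most $2\cdot4^n\exp(-3n)\le\exp(-n)$. The *cells* of two labellings are the intersections of their classes.

**Lemma A.5.** *Let $D_{\min}\to\infty$, and let $W$ omit a bounded number of nodes. Suppose that $z$ is balanced, $n\max_{ab}H^2(Q_{ab},P_{ab})\le M$, and both $(z,Q)$ and $(y,Q')$ fit on $W$. Then for large $n$, after permuting the labels of $(y,Q')$,*
$$
n\max_{ab}H^2(Q'_{ab},P_{ab})\le M',\qquad\sum_{i\in W}D_{z_iy_i}\le M'n,
$$
*where $M'$ depends only on $M,K,\kappa$. In particular, $y$ and $z$ differ in $o(n)$ nodes.*

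*Proof.* Apply both fitting conditions to every pair of cells. The triangle inequality gives $\sum_{i<j}H^2(P_{z_iz_j},Q'_{y_iy_j})\le Cn$, with the sum over $W$.

Let $\sigma(a)$ be the most frequent $y$-label in class $a$ of $z$. It occurs there at least $\kappa n/(3K)$ times, so $H^2(P_{ab},Q'_{\sigma(a)\sigma(b)})\le C/n$. If $\sigma(a)=\sigma(a')$, then $D_{aa'}\le4C$, which forces $a=a'$. Thus $\sigma$ is a permutation, and we may take it to be the identity.

It follows that $\sum_{i<j}H^2(P_{z_iz_j},P_{y_iy_j})\le Cn$. For each $i$ retain only the $j$ with $z_j=y_j=c$, where $c$ attains the maximum in $D_{z_iy_i}$. This gives the second bound. ∎

Let $M_0$ be the value of $M'$ for $M=0$. Call $(z,Q)$ *admissible* if $z$ is balanced and $n\max_{ab}H^2(Q_{ab},P_{ab})\le M_0$.

We now leave out a few nodes at a time, extending the leave-one-out device of Gao et al. (2017). For a node set $U$, choose a labelling $y^U$ of $U^c$ that fits on $U^c$ with some matrix, if one exists. The choice is to depend only on the graph on $U^c$. Given $z$, permute the labels of $y^U$ to agree best with $z$. For $i\in U$, let $\bar A_{ic}$ be the fraction of class $c$ of $y^U$ that is adjacent to $i$, and set
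$$
\Delta_i^U(z)=n\max_cH^2(\bar A_{ic},P_{z_ic}).
$$

**Lemma A.6.** *Let $D_{\min}\to\infty$, let $|U|$ be bounded, and let $(z,Q)$ be admissible. Under $\Pr_{z,Q}$, condition on a graph on $U^c$ for which $(z,Q)$ fits on $U^c$. Then the $\Delta_i^U(z)$, $i\in U$, are independent of each other and of the edges within $U$. For large $n$ they satisfy $\Pr(\Delta_i^U(z)\ge t)\le C_1\exp(-c_1t)$, where $c_1,C_1>0$ depend only on $K,\kappa$.*

*Proof.* Independence holds because $\Delta_i^U(z)$ depends only on the edges from $i$ to $U^c$. By Lemma A.5, each class of $y=y^U$ has at least $\kappa n/3$ nodes, and $\sum_jD_{z_jy_j}\le Cn$. The mean of $\bar A_{ic}$ is the average of $Q_{z_iz_j}$ over the $j$ with $y_j=c$. By convexity,
$$
H^2(\mathbb E\bar A_{ic},P_{z_ic})\le\frac3{\kappa n}\sum_{j:y_j=c}\frac{2(M_0+D_{z_jc})}n\le\frac Cn.
$$
Now apply (4) and the triangle inequality. ∎

**Lemma A.7.** *There are $\delta=\delta(K,\kappa)>0$ and $L$ such that*
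$$
\mathbb P\bigl(V\ge1/n\text{ and }\widehat e\text{ has no close relabelling}\bigr)\to0.
$$

*Proof.* Choose $\delta\in(0,1/4)$ with $10\delta<c_1/40$. Call a set $U$ of $L$ nodes *bad* for $z$ if at least half of its nodes have $\Delta_i^U(z)\ge(\log n)/40$. For admissible $(z,Q)$, Lemma A.6 bounds the $\Pr_{z,Q}$-probability that $(z,Q)$ fits and a given $U$ is bad by $2^Ln^{-5\delta L}$.

Let $D^*$ be the smallest $D_{ab}$ between different families, or $\infty$ if there is only one family. For admissible $(z,Q)$, and in conjunction with fitting, the following events have the stated probabilities.

1. Some $i$ has $\Delta_i^{\{i\}}(z)\ge D^*/4$. This has probability smaller than any power of $n$.
2. There are more than $n^{L-4\delta L}$ bad sets. By Markov's inequality this has probability at most $2^Ln^{-\delta L}$.
3. Some bad set is connected by thin links. Summing over sets and spanning trees bounds the probability by $n^LL^L(C\log^4n/n)^{L-1}2^Ln^{-5\delta L}\le n^{2-5\delta L}$.
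4. Some node has $L$ rare links. If the link probabilities of $Q$ in rare blocks are at most $Cn^{-1-\delta}$, this has probability at most $n(Cn^{-\delta})^L$.

Choose $L$ with $\delta L>C_0+3$. By Lemma A.4, on $\{V\ge1/n\}$ we may assume that $(e,\widehat Q(e))$ fits for every maximizer $e$, and avoids each of these events whenever the respective condition on $(z,Q)$ holds. We may assume the same for $(Z,P)$, and that all classes of $Z$ have at least $3\kappa n/4$ nodes.

By Lemma A.5, $\widehat e$ has a relabelling $e$ that differs from $Z$ in $o(n)$ nodes and for which $(e,\widehat Q(e))$ is admissible. It is a maximizer, because the prior is symmetric. The best permutation of $y^U$ is the same for $Z$ and $e$, so
$$
\max\bigl(\Delta_i^U(Z),\Delta_i^U(e)\bigr)\ge D_{Z_ie_i}/4.
$$
Excluding event 1 now gives (a). Moreover, every $L$-subset of $E(e)$ is bad for $Z$ or for $e$. Excluding event 2 gives $\binom mL\le2n^{L(1-4\delta)}$, and hence (b). Excluding event 3 gives (c).

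With probability tending to one, every rare block has at most $n^{1-\delta}$ links under $Z$, and every node has $\mathcal O(\log^4n)$ thin links. By (a) and (b), every rare block then has at most $2n^{1-\delta}$ links under $e$. So $\widehat Q(e)$ satisfies the condition in event 4, and (d) follows. ∎

**Lemma A.8.** *Outside an event of probability $o(1)$, inequality (6) holds uniformly over all close $e$ with $m\ge1$ and $p_B(e,A)\ge p_B(Z,A)$. If $\theta\in\Theta_n(\gamma_n)$ with $\gamma_n\to\infty$, then for every fixed $m_0$, uniformly over close $e$ with $m\le m_0$,*
$$
\frac{p_B(e,A)}{p_B(Z,A)}=(1+o_P(1))\,\frac{p_\theta(e,A)}{p_\theta(Z,A)}.
$$

*Proof.* All order symbols in this proof are uniform in $e$. There are at most $(Kn)^m$ labellings with $m$ errors. By (4) we may therefore assume that, for every $e\ne Z$ and every pair $U,U'$ of cells of $(Z,e)$,
$$
N_{UU'}H^2(\bar A_{UU'},P_{UU'})\le3m\log n,\tag{7}
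$$
where $P_{UU'}$ is the true link probability. We also assume that $Z$ is balanced and has at most $n^{1-\delta}$ links in each rare block.

*Step 1: removing the fitted parameters.* We claim that
$$
p_B(e,A)/p_B(Z,A)\le\exp(\mathcal O_P(1)m)\,\Lambda_m(e).\tag{8}
$$
We first treat the factors of $\widehat p$.

Suppose block $ab$ is not rare, and put
$$
\xi(e)=\frac{O_{ab}(e)-n_{ab}(e)P_{ab}}{n\sqrt{P_{ab}}}.
$$
Its factor in $\widehat p(e,A)$ equals its factor in $p_\theta(e,A)$ times $\exp\bigl(n_{ab}\,\mathrm{kl}(\widehat Q_{ab},P_{ab})\bigr)$. This exponent lies between 0 and $C\xi(e)^2$, and $\xi(Z)=\mathcal O_P(1)$.

A pair of cells that enters or leaves the block contains $N\le mn$ pairs of nodes, and its true block is related to $ab$. By (7), its density satisfies $NH^2(\bar A,P_{ab})\le Cm\log n$. Hence $N|\bar A-P_{ab}|\le Cm(\sqrt{nP_{ab}\log n}+\log n)$, and
$$
|\xi(e)-\xi(Z)|\le Cm\,n^{(\delta-1)/2}\log n.\tag{9}
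$$
By (b), $\xi(e)^2\le\mathcal O_P(1)+o(m)$. Likewise, the corresponding exponent for the class proportions is nonnegative and at most $\sum_a(n_a(e)-n\pi_a)^2/(n\pi_a)\le\mathcal O_P(1)+Cm^2/n$.

Now suppose $ab$ is rare. Write $O_{ab}(e)=O_0+J$ and $O_{ab}(Z)=O_0+J'$, where $O_0\le n^{1-\delta}$ counts the links not meeting $E(e)$. By (d), $J,J'\le Lm$. For both labellings, the factor of the block in $\widehat p$ is $(1+o(1))(O_{ab}/(\mathrm e\,n_{ab}))^{O_{ab}}$. We have $n_{ab}(e)/n_{ab}(Z)=1+\mathcal O(m/n)$ and $(O_0+J)^{O_0}\le\exp(J)(O_0+J')^{O_0}$. The ratio of the two factors is therefore at most
$$
\exp(Cm)\Bigl(\frac{O_{ab}(e)}{n^2}\Bigr)^J\Bigl(\frac{O_{ab}(Z)}{n^2}\Bigr)^{-J'}\le\exp(\mathcal O_P(1)m)\,\frac{(P_{ab}+m/n^2)^J}{P_{ab}^{J'}}.
$$
The last step uses $O_{ab}(Z)=\mathcal O_P(n^2P_{ab})$ and $n^2P_{ab}/\max(1,O_{ab}(Z))=\mathcal O_P(1)$. The fraction on the right is the contribution of the links of this block to $\Lambda_m(e)$. Its non-links contribute $\exp(\mathcal O(mnP_{ab}))=\exp(o(m))$.

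Finally, consider the counts in Lemma A.2. The link counts of rare blocks change by at most $Lm$. All other counts change by a factor $1+o_P(1)$, by (9) and (b). Thus $\log(\omega(e)/\omega(Z))\le Cm+o_P(1)$, and (8) follows.

*Step 2: splitting into moves.* Let $E_1,\dots,E_k$ be the components in (c), so that $k\ge m/L$. Let $e^l$ equal $e$ on $E_l$ and $Z$ elsewhere. No thin link joins two components, so by (d) each $e^l$ is a move. We claim that
$$
\Lambda_m(e)=\exp(o(m))\prod_{l=1}^k\Lambda_m(e^l).\tag{10}
$$
Put $u_{ij}(a,b)=\log[\ell_{ab}(A_{ij})/\ell_{Z_iZ_j}(A_{ij})]$. The logarithm of $\Lambda_m(e)/\prod_l\Lambda_m(e^l)$ is the sum of
$$
u_{ij}(e_i,e_j)-u_{ij}(e_i,Z_j)-u_{ij}(Z_i,e_j)
$$
over the pairs $\{i,j\}$ with nodes in different components. Thin pairs among these are non-links, and contribute $\mathcal O(m^2\log^4n/n)=o(m)$.

For related thick blocks with probabilities $P,P'$,
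$$
|P'/P-1|\le C\sqrt{\log n/(nP)}=o(\log^{-3/2}n).
$$
Each thick pair thus contributes $o(1)$, and we may add the at most $Lm$ thick pairs that lie within components. The sum then splits according to pairs of cells in $E(e)$. For such a pair of cells, with $N\le m^2$ pairs of nodes and true probability $P$, each of the three sums has the form
$$
-N\,\mathrm{kl}(P,P')+N(\bar A-P)\log\frac{P'(1-P)}{P(1-P')}.
$$
By (7) its absolute value is at most
$$
\frac{Cm^2\log n}n+C\bigl(\sqrt{m^3P\log n}+m\log n\bigr)\sqrt{\frac{\log n}{nP}}=o(m).
$$
This proves (10).

*Step 3: summing over moves.* Let $\Sigma=\sum_jF_jm^j$. If $p_B(e,A)\ge p_B(Z,A)$, then (8), (10) and the inequality of arithmetic and geometric means give $1\le\exp(\mathcal O_P(1)m)(\Sigma/k)^k$. As $k\ge m/L$, this yields $\Sigma/m\ge\exp(-\mathcal O_P(1))$. In view of (5), it remains to show that the terms with $j\ge2$ are negligible.

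Expand $F_j$ as a sum over moves $z$ and sets $\mathcal J$ of $j$ rare links meeting $E(z)$, at which the term $t/n^2$ is selected. Bound the indicator that $z$ is a move by a sum over spanning trees $\mathcal T$ of thin links on $E(z)$. Taking the expectation given $Z$ cancels the denominator of $\Lambda_t(z)$. A term with $|E(z)|=s$ and $|\mathcal J\cap\mathcal T|=r$ therefore has expectation at most
$$
Cn^{-2j}(\log^4n/n)^{s-1-r}.
$$
There are at most $Cn^{s+j-r}$ such terms, whence $\mathbb EF_j\le Cn^{1-j}\log^{4L}n$. By (b),
$$
\sum_{j\ge2}F_jm^{j-1}=\mathcal O_P(n^{-3\delta}\log^{4L}n)=o_P(1).
$$
This proves (6).

*Step 4: bounded $m$.* Let $\gamma_n\to\infty$ and $m\le m_0$, and define $\xi$ for rare blocks as well. For every block, $\xi(Z)=\mathcal O_P(1)$ and $\xi(e)-\xi(Z)\to0$. The latter follows from (9) for blocks that are not rare. For rare blocks, (d) bounds the difference by $Cm_0/\sqrt{\gamma_n}$.

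Since $n^2P_{ab}\to\infty$, we have $\widehat Q_{ab}/P_{ab}\to1$ in probability for both labellings. Taylor's theorem gives
$$
n_{ab}\,\mathrm{kl}(\widehat Q_{ab},P_{ab})=\frac{n^2\xi^2}{2n_{ab}(1-P_{ab})}+o_P(1).
$$
This has the same value for $e$ and $Z$, up to $o_P(1)$. The same argument applies to the class proportions, since $n_a(e)-n_a(Z)$ is bounded. So $\widehat p/p_\theta$ takes the same value at $e$ and $Z$, up to a factor $1+o_P(1)$. All counts change by a factor $1+o_P(1)$, so by Lemma A.2 the same is true of $\omega$. ∎

**Lemma A.9.** *We have $\mathbb P(V<\epsilon)\le R_n^*+K!\,\epsilon$. For large $n$, with expectations restricted to balanced $Z$,*
$$
\mathbb E\min(1,F)\le(1+K!)R_n^*,\qquad\mathbb E\bigl[\min(1,F_1);\,F\le1\bigr]\le CR_n^*\log n.
$$

*Proof.* At most $K!$ labellings represent $T^*(A)$, which gives the first bound.

For the second, the event $Z\not\sim T^*(A)$ contributes at most $R_n^*$. If $Z\sim T^*(A)$ is balanced, then every $z$ in the sum defining $F$ satisfies $z\not\sim T^*(A)$. For given $A$, each such $z$ arises from at most $K!$ values of $Z$. This event therefore contributes at most $K!\sum_A\sum_{z\not\sim T^*(A)}p_\theta(z,A)=K!\,R_n^*$.

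For the third, condition on $Z$. For a pair of nodes $x$, let $P_x$ be its true link probability, and let $A^x$ be $A$ with $A_x$ set to zero. Split the sum $F$, evaluated at $A^x$, as $Y_x+Y_x'$, where $Y_x$ collects the $z$ for which $E(z)$ meets $x$. Both parts are independent of $A_x$. The terms of $Y_x'$ are the same at $A$ and $A^x$, so $Y_x'\le F$.

Only pairs in blocks related to a rare block can contribute to $F_1$, and these have $P_x\le C(\log n)/n$. Summing over such pairs with $P_x>0$, the definition of $F_1$ gives
$$
F_1\le\sum_x\frac{2A_xY_x}{n^2P_x}.
$$
By independence,
$$
\mathbb E\bigl[\min(1,F_1);F\le1\bigr]\le\sum_x\mathbb E\bigl[\min(P_x,2Y_x/n^2);Y_x'\le1\bigr]\le\frac{C\log n}n\sum_x\mathbb E\frac{Y_x}{1+Y_x+Y_x'}.
$$
We may insert the factor $1-A_x$ in the last expectation at the cost of a constant. On $\{A_x=0\}$ the denominator equals $1+F$. Also $\sum_x(1-A_x)Y_x\le LnF$, because each $E(z)$ meets fewer than $Ln$ pairs. The right side is thus at most $C(\log n)\,\mathbb E[F/(1+F)]$. Average over $Z$ and apply the second bound. ∎

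**Proof of Corollary 3.3.** (i). Consider the following rule, which uses the parameters. For each pair $i,j$, compute the densities $\bar A_{ic}$ and $\bar A_{jc}$ from $y^{\{i,j\}}$, and place $i$ and $j$ together if $n\max_cH^2(\bar A_{ic},\bar A_{jc})<D_{\min}/4$. This statistic does not depend on the names of the classes of $y^{\{i,j\}}$. By the triangle inequality, the decision is correct if $\Delta_i^{\{i,j\}}(Z)$ and $\Delta_j^{\{i,j\}}(Z)$ are both below $D_{\min}/16$. Lemma A.6 gives
$$
R_n^*\le\mathbb P(Z\text{ is not balanced})+\exp(-n)+C_1n^2\exp(-c_1D_{\min}/16).
$$
This is $\mathcal O(1/n)$ if $D_{\min}\ge(48/c_1)\log n$, and Theorem 3.2(iii) applies.

(ii). Abbe and Sandon (2015a) proved that, for $P=S(\log n)/n$ with fixed positive $\pi$ and $S$, we have $R_n^*\to0$ if and only if the displayed condition holds. Apply Theorem 3.2(ii). ∎
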